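# Lower Bounds for List Scheduling with Shared Processing, and When the Greedy Rules Attain Them

Claude

*Autonomous unpublished manuscript*

## Abstract

In multitasking scheduling with shared processing, routine jobs leave each machine a time-varying fraction of its capacity, the sharing ratio, for the primary jobs. Fu, Huo and Zhao analyzed two greedy rules, LS-ECT and SPT-ECT, on $m$ machines of which $m_1$ always have sharing ratio at least $e_0$. We ask how far their bounds can be lowered by any algorithm that, like these rules, assigns each job without seeing the later ones.

For $1\le m_1<m$ we prove lower bounds for makespan and for total completion time. They hold for randomized algorithms, even when jobs arrive shortest first. For makespan the bound is $1+\lfloor (m-1)/m_1\rfloor/e_0$. LS-ECT attains it when $m_1$ divides $m-1$, and a new algorithm comes within an additive 3 of it when $m>2m_1$. For total completion time, SPT-ECT attains our bound when $m_1=1$, and for every $m_1<m$ when $e_0\le 1/8$. In the latter case its exact ratio is $m/(2m_1e_0)$ if $m_1$ divides $m$, which is half of the earlier bound. Finally, for $m_1=m$ and fixed $e_0$, we show that the earlier bound $1/e_0$ for SPT-ECT is asymptotically tight as $m$ grows.

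## 1. Introduction

A service team often works on its primary tasks while some of its members attend to routine activities, such as meetings or maintenance. Hall, Leung and Li [6] modeled such a team as a machine whose capacity is shared during given intervals. Fu, Huo and Zhao [2] extended the model to parallel machines. They showed that neither makespan nor total completion time can be approximated if the shares are unrestricted, unless P = NP. They therefore assumed that some machines always keep a fixed fraction of their capacity for the primary jobs.

Under this assumption they analyzed rules that go through a list of jobs and put each job where it finishes first. The guarantees grow linearly with the total number of machines divided by the number of machines that keep this fraction. Up to lower-order terms, the same guarantees can be obtained without using the other machines at all. Since all routine activities are known in advance, one might expect a more careful rule to do much better. In this paper we show that no rule of this kind can, and we determine the best possible ratio exactly in several ranges of the parameters.

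### 1.1. Problem Definition

There are $m$ machines $M_1,\dots,M_m$ and $n$ jobs with lengths $p_j>0$. All jobs are available at time 0, and each is processed on a single machine. The *sharing ratio* of a machine is its speed, a given step function of time with values in $(0,1]$. The first $m_1\ge1$ machines are *reliable*: their ratio is always at least $e_0$, where $0<e_0\le1$. The other $m_2=m-m_1$ machines are *unreliable*, and their ratios are arbitrary. In the notation of [2], the problems are $P_m,e_{i\le m_1,k}\ge e_0\mid\mid C_{\max}$ and $P_m,e_{i\le m_1,k}\ge e_0\mid\mid\sum C_j$.

Let $A_i(t)$ be the amount of work that $M_i$ can do by time $t$. For $t\le t'$,

$$A_i(t')-A_i(t)\le t'-t\ \text{ for all } i,\qquad A_i(t')-A_i(t)\ge e_0(t'-t)\ \text{ for } i\le m_1. \tag{1}$$

The *load* of a machine is the total length of its jobs. Idle time never helps, so we assume there is none.

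An *online algorithm* knows all sharing ratios in advance. It receives the jobs one at a time and assigns each to a machine irrevocably, without knowing whether more will follow. Its *ratio* for given $m,m_1,e_0$ is the supremum, over all sharing ratios and all lists, of its expected cost divided by the optimal offline cost. A list is *sorted* if its lengths are nondecreasing.

The rule LS-ECT appends each job to a machine on which it completes earliest. SPT-ECT is LS-ECT applied to the sorted list. Our upper bounds hold however ties are broken.

Throughout the paper,

$$\kappa=\Big\lceil \frac{m_2}{m_1}\Big\rceil=\Big\lfloor\frac{m-1}{m_1}\Big\rfloor,\qquad W(N)=\sum_{j=1}^{N}\Big\lceil \frac{j}{m_1}\Big\rceil .$$

If $b$ is the remainder of $N$ modulo $m_1$, direct summation gives

$$W(N)=\frac{N(N+m_1)}{2m_1}+\frac{b(m_1-b)}{2m_1}. \tag{2}$$

### 1.2. Literature Review

The closest work is [2]. It proves that the ratio of LS-ECT for makespan is at most $1+(\kappa+1)/e_0$, and at most $1+1/e_0$ when $m_1=m-1$. It also proves that the ratio of SPT-ECT for total completion time is at most $\lceil m/m_1\rceil/e_0$. An example there, with $m=3$ and $m_1=1$, uses short jobs to spoil the unreliable machines for LS-ECT. Our lower bounds start from that idea. The same authors give offline approximation schemes for fixed $m$ in [2] and streaming algorithms in [3, 4].

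On identical machines, list scheduling has ratio $2-1/m$ for makespan [5], and better online algorithms exist, with ratio about 1.9201 for large $m$ [1]. Online makespan scheduling with unavailable periods has been studied on two machines by Tan and He [11] and by Liu, Chu, Xu and Wang [9]. The latter prove that list scheduling is optimal, with ratio 2, when one of two identical machines is periodically unavailable.

For total completion time, Lee and Liman [8] obtained the tight ratio $3/2$ for a modified SPT rule on two machines, one of which stops permanently. Tan, Chen and Zhang [10] analyzed SPT on parallel machines with unavailable periods and non-resumable jobs. On machines with constant speeds, SPT-ECT has ratio at most 2, by a result of Hoeksma and Uetz [7]. We know of no earlier lower bound against all online algorithms for general $m$, $m_1$ and $e_0$.

### 1.3. New Contribution

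Let $m_1<m$. For makespan, we prove that every randomized online algorithm has ratio at least $1+\kappa/e_0$ (Theorem 2). The general bound of [2] can therefore be lowered by at most $1/e_0$, and their bound for $m_1=m-1$ cannot be lowered at all. LS-ECT attains the lower bound whenever $m_1$ divides $m-1$ (Theorem 3). For $m>2m_1$ we give a polynomial time online algorithm with ratio at most $4+\kappa/e_0$ (Theorem 4).

For total completion time, we prove that every randomized online algorithm has ratio at least

$$\sigma=\max\left\{\frac{W(m_2)}{e_0m_2},\ \frac{W(m)}{e_0m_2+m_1}\right\}$$

on sorted lists (Theorem 5). The ratio of SPT-ECT is exactly $\sigma$ if $m_1=1$ (Corollary 9) or if $e_0\le1/8$ (Theorem 10). In these cases it is an optimal online rule for sorted lists. For all $m_1<m$ and all $e_0$, its ratio lies between $\frac{1}{2e_0}\cdot\frac m{m_1}$ and $\frac{1}{2e_0}\big(\frac m{m_1}+3\big)$.

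When every machine is reliable and $e_0$ is fixed, we construct instances on which the ratio of SPT-ECT tends to $1/e_0$ as $m$ grows (Theorem 11). Thus the bound 2 for constant speeds does not extend to machines whose speed drops once.

The lower bounds use no complexity assumption. They do not apply to algorithms that see the whole list, or that receive it longest first.

Section 2 treats makespan, Section 3 treats total completion time, and Section 4 lists the cases left open.

## 2. Makespan Minimization

### 2.1. Lower Bound for Online Algorithms

We begin with a construction that serves both objectives. Jobs arrive in stages of rapidly growing length. An unreliable machine can finish one job of the current stage quickly, but only if it holds no other job. An algorithm that uses such a machine in one stage therefore loses it for all later stages.

Let $m_1<m$. Fix $N\in\{m_2,m\}$, a number $D$ of stages, and numbers $K>\Lambda\ge2$. Put $q_0=0$ and $q_s=K^{s-1}$ for $s\ge1$. For $1\le s\le D$, the sorted list $I_s$ consists of $N$ jobs of each of the lengths $q_1,\dots,q_s$.

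All unreliable machines have the same sharing ratios. For $s=1,\dots,D$:

- the ratio is 1 from time $\Lambda q_{s-1}$ until the time $\tau_s$ at which $A_i(\tau_s)=q_s$;
- the ratio is $1/(2\Lambda q_s)$ during $(\tau_s,\Lambda q_s]$.

After time $\Lambda q_D$ the ratio is 1. By induction on $s$, this is well defined and

$$\tau_s\le q_s+\Lambda q_{s-1}<\Lambda q_s,\qquad A_i(\Lambda q_s)<q_s+\tfrac12 . \tag{3}$$

**Lemma 1.** *Fix any sharing ratios for the reliable machines and any randomized online algorithm. There is an $s\le D$ such that, on the list $I_s$, the following holds with probability at least $1-m_2/D$: either all $N$ jobs of length $q_s$ are on reliable machines, or some job completes after time $\Lambda q_s$.*

*Proof.* Run the algorithm on $I_D$. Call stage $s$ *fresh* if a job of length $q_s$ is assigned to an unreliable machine that was empty when the stage began. Every run has at most $m_2$ fresh stages. Hence some stage $s$ is fresh with probability at most $m_2/D$. Since the algorithm is online, this probability is the same on the list $I_s$.

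Suppose stage $s$ is not fresh and a job of length $q_s$ is on an unreliable machine. That machine also holds an earlier job, so its load is at least $q_s+1$. By (3), it finishes after $\Lambda q_s$. ∎

We compare the algorithm with the following *reference schedule* for $I_s$. The jobs shorter than $q_s$, whose total length is at most $2mq_{s-1}$, go first on $M_1$. Each unreliable machine gets one job of length $q_s$ and completes it at time $\tau_s$. If $N=m$, each reliable machine also gets one job of length $q_s$.

**Theorem 2.** *If $m_1<m$, every randomized online algorithm for makespan has ratio at least $1+\kappa/e_0$, even on sorted lists.*

*Proof.* Take $N=m$ and $\Lambda=1+\kappa/e_0$. Give each reliable machine ratio $e_0$ during the intervals $(q_s,\Lambda q_s]$, $1\le s\le D$, and ratio 1 at all other times. For $i\le m_1$ we then have

$$A_i(q_s)\ge q_s-\Lambda q_{s-1},\qquad A_i(\Lambda q_s)\le q_s+e_0(\Lambda-1)q_s=(\kappa+1)q_s .$$

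Choose $s$ by Lemma 1. If all $m$ jobs of length $q_s$ are on reliable machines, one machine holds at least $\lceil m/m_1\rceil=\kappa+1$ of them. So both alternatives of the lemma give makespan at least $\Lambda q_s$.

By (1) and (3), the reference schedule has makespan at most $q_s+(\Lambda+2m)q_{s-1}/e_0$. The ratio of the algorithm is therefore at least

$$\Big(1-\frac{m_2}{D}\Big)\frac{\Lambda}{1+(\Lambda+2m)/(Ke_0)} .$$

Let $K$ and $D$ tend to infinity. ∎

For a deterministic algorithm, $D=m_2+1$ stages suffice, because then some stage is not fresh.

### 2.2. Approximation Algorithms

#### 2.2.1. The LS-ECT rule

Graham's averaging argument [5], applied to work instead of time, sharpens the bound of [2].

**Theorem 3.** *The ratio of LS-ECT for makespan is at most $1+\frac{m-1}{m_1e_0}$. Consequently, if $m_1<m$ and $m_1$ divides $m-1$, its ratio is exactly $1+\kappa/e_0$, and no randomized online algorithm does better.*

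*Proof.* Let $T$ be the optimal makespan. Consider a job $j$ that completes after $T$, and let $\ell_i$ be the loads just before it is assigned. The job cannot finish by $T$ anywhere, so $A_i(T)-\ell_i<p_j$ for all $i$. Also $p_j+\sum_i\ell_i\le\sum_iA_i(T)$. Hence

$$\sum_{i\le m_1}\big(\ell_i-A_i(T)\big)\le(m_2-1)p_j .$$

Some reliable machine therefore has $\ell_i+p_j-A_i(T)\le(m-1)p_j/m_1$. By (1), job $j$ would complete there by time $T+(m-1)p_j/(m_1e_0)$, and $p_j\le T$. The second statement follows from Theorem 2. ∎

#### 2.2.2. An algorithm for $m>2m_1$

Now let $m>2m_1$, so that $\kappa\ge2$. We show that $\kappa$ is the right coefficient of $1/e_0$ even without divisibility.

Let $L_j$ be the least $t$ for which the first $j$ jobs satisfy the following conditions.

- **(a)** Their total length is at most $\sum_iA_i(t)$.
- **(b)** Those longer than $t/2$ can be placed on distinct machines, each on a machine $M_i$ with $A_i(t)$ at least its length.

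Condition (b) says that, for each $h$, the $h$-th longest job either has length at most $t/2$ or fits on at least $h$ machines by time $t$. So $L_j$ exists and can be computed in polynomial time. It is nondecreasing in $j$, at least the length of each of the first $j$ jobs, and at most the optimal makespan.

The algorithm uses an unreliable machine whenever it safely can. It tries to distribute the remaining jobs by the standard best-fit matching, and it balances the loads if that fails. Put

$$\rho=4+\kappa/e_0,\qquad B_i(L)=\min\{A_i(4L)+\kappa L,\ (\kappa+2)L\}.$$

**Algorithm 1**

**Input:** the sharing ratios, $m_1$, $e_0$, and the jobs, one at a time.

**Output:** a machine for each job.

**Steps:** Maintain a horizon $H$, initially 0. For bookkeeping, each reliable machine has one *main place* and $\kappa$ *extra places*. Treat job $j$ as follows.

1. If some unreliable machine would complete $j$ by time $\rho L_j$, assign $j$ to it and go to the next job.
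2. If $L_j>H$, set $H=2L_j$ and declare all places free.
3. Among the reliable machines with a free main place and $A_i(H)\ge p_j$, select the main place of one with the smallest $A_i(H)$. If there is none, select any free extra place. If a place was selected and the load of its machine $M_i$, including $j$, would be at most $B_i(L_j)$, assign $j$ to that place and go to the next job.
4. Assign $j$ to a reliable machine that minimizes $\ell_i-A_i(L_j)$, where $\ell_i$ is its current load.

**Theorem 4.** *If $m>2m_1$, Algorithm 1 runs in polynomial time and has ratio at most $4+\kappa/e_0$ for makespan.*

*Proof.* We show by induction that, after job $j$, every reliable machine has load at most $B_i(L_j)$. By (1), such a machine finishes by $\rho L_j$. So does every unreliable machine, by Step 1, and the theorem follows.

Only Step 4 needs checking. Suppose job $n$ reaches it. Let $L=L_n$, and let $\ell_i$ be the loads just before job $n$.

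**Case 1.** Every unreliable machine has $A_i(L)-\ell_i\le L/2$.

By (a), $\sum_{i\le m_1}(\ell_i-A_i(L))\le m_2L/2\le\kappa m_1L/2$. The machine chosen in Step 4 thus gets load at most $A_i(L)+\kappa L/2+L$. Since $\kappa\ge2$, this is at most $A_i(L)+\kappa L\le B_i(L)$.

**Case 2.** Some unreliable machine $M_z$ has $A_z(L)-\ell_z>L/2$.

We show that job $n$ is then assigned in Step 3, a contradiction. Consider a job $j\le n$ that was not assigned in Step 1. It satisfies $A_z(\rho L_j)-\ell_z<p_j\le L_j$. There are two possibilities.

- If $\rho L_j\ge L$, call $j$ *recent*. Then $L_j\ge p_j>L/2$.
- If $\rho L_j<L$, call $j$ *old*. Then (1) gives $L/2<L_j+(L-\rho L_j)$, so $L_j<L/(2(\rho-1))$.

Old jobs precede recent ones, and job $n$ is recent. When the first recent job arrives, $H<L/(\rho-1)<L/2$. That job therefore frees all places and sets $H>L$. After this, $H$ does not change up to job $n$, and $H\le2L_j$ for every recent job $j$.

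Let $w_i$ be the load of old jobs on the reliable machine $M_i$. By the induction hypothesis, for every recent job $j$,

$$w_i\le\frac{(\kappa+2)L}{2(\rho-1)}\le\frac{\kappa+2}{3+\kappa/e_0}\,L_j\le\min\{1,2e_0\}\,L_j . \tag{4}$$

Consider a recent job $j$, and assume that all earlier recent jobs were assigned in Step 3. We first show that a place is selected for $j$. Suppose $j$ finds no main place. Let $y$ be the largest $A_i(H)$ among the machines with a free main place, or 0 if there is no such machine.

Every recent job so far that found no main place is longer than $y$. Every reliable machine with $A_i(H)>y$ has its main place occupied, and by the best-fit choice the occupant is longer than $y$. On the other hand, by (b) and $H>L$, the number of recent jobs longer than $y$ is at most

$$m_2+|\{i\le m_1:A_i(H)>y\}|.$$

Hence at most $m_2\le\kappa m_1$ recent jobs, including $j$, have found no main place. So an extra place is free.

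The machine of the selected place would have load at most $w_i+\min\{A_i(H),L_j\}+\kappa L_j$. By (4), this is at most $(\kappa+2)L_j$. By (4) and (1), it is also at most

$$2e_0L_j+A_i(2L_j)+\kappa L_j\le A_i(4L_j)+\kappa L_j .$$

So $j$ is assigned in Step 3. By induction this holds for all recent jobs, including job $n$. ∎

## 3. Total Completion Time Minimization

### 3.1. Lower Bound for Online Algorithms

**Theorem 5.** *If $m_1<m$, every randomized online algorithm for total completion time has ratio at least*

$$\sigma=\max\left\{\frac{W(m_2)}{e_0m_2},\ \frac{W(m)}{e_0m_2+m_1}\right\},$$

*even on sorted lists. In particular, this holds for SPT-ECT.*

*Proof.* Use the construction of Section 2.1 with $\Lambda=W(m)/e_0$ and $N\in\{m_2,m\}$. Give every reliable machine the constant ratio $e_0$, and choose $s$ by Lemma 1.

On the reliable machines, $N$ jobs of length $q_s$ have total completion time at least $W(N)q_s/e_0$. So both alternatives of the lemma cost at least this much.

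In the reference schedule, each of the at most $mD$ shorter jobs finishes by $2mq_{s-1}/e_0$. Its cost is therefore at most

$$q_s\big(m_2+(N-m_2)/e_0+O(1/K)\big),$$

where the hidden constant does not depend on $K$ or $s$. Letting first $K$ and then $D$ tend to infinity gives the bound $W(N)/(e_0m_2+N-m_2)$. The two choices of $N$ give $\sigma$. ∎

By (2), $\sigma\ge m/(2m_1e_0)$.

### 3.2. The SPT-ECT Rule

#### 3.2.1. Preliminary

From now on we number the jobs *from the longest*, so that $p_1\ge\dots\ge p_n$. SPT-ECT assigns them in the order $n,n-1,\dots,1$. Let $C_j$ be their completion times under this rule, and put $p_j=C_j=0$ for $j>n$. We use three facts.

**Fact 1:** $C_j\ge C_{j+1}$. Indeed, job $j$ is at least as long as job $j+1$ and sees loads that are at least as large.

**Fact 2:** If $\ell_i$ are the loads just before job $j\le n$ is assigned, then $A_i(C_j)\le\ell_i+p_j$ for all $i$. Otherwise $j$ would finish earlier on $M_i$.

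**Fact 3:** $C_j\le C_{j+m_1}+p_j/e_0$. Indeed, some reliable machine receives none of the jobs $j+1,\dots,j+m_1-1$. By Fact 1, it is free from time $C_{j+m_1}$ when job $j$ is assigned.

Fix an optimal schedule $S^*$, with completion times $C_j^*$ and cost $\mathrm{OPT}$. Define the *delays* $g_j=C_j^*-p_j\ge0$ and their sum $G$, so that $\mathrm{OPT}=G+\sum_jp_j$. Let $y_j(t)$ be the work done on job $j$ by time $t$ in $S^*$. Since speeds are at most 1,

$$y_j(t)\ge\min\{p_j,\ t-g_j\}. \tag{5}$$

The next claim shows that SPT-ECT can lose only on the $m-1$ longest jobs.

**Claim 6.** $\sum_{j\ge m}(C_j-p_j)\le G$. *Equivalently,* $\mathrm{OPT}\ge\sum_{j<m}p_j+\sum_{j\ge m}C_j$.

*Proof.* It suffices to show, for $m\le h\le n$, that the $(h-m+1)$-th largest delay is at least $C_h-p_h$.

Suppose instead that at most $h-m$ jobs have $g_j\ge C_h-p_h$. Choose $t<C_h$ such that $t-g_j\ge p_h$ for all the other jobs. By (5), each of these has $y_j(t)\ge\min\{p_j,p_h\}$. With $V=\sum_{j>h}p_j$, the work done in $S^*$ by time $t$ is therefore at least

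$$V+hp_h-(h-m)p_h=V+mp_h.$$

But Fact 2 gives $\sum_iA_i(t)<\sum_iA_i(C_h)\le V+mp_h$, a contradiction. ∎

**Claim 7.** *Let $h\le n$ and $0\le t\le C_h$, and let $\ell_i$ be the loads just before job $h$ is assigned. For $i\le m_1$ put*

$$v_i=t+\big(\ell_i-A_i(t)\big)/e_0,$$

*and let $v_{(1)}\le\dots\le v_{(m_1)}$ be these numbers in sorted order. Then $C_{h-s+1}\le v_{(s)}+p_{h-s+1}/e_0$ for $1\le s\le\min\{m_1,h\}$.*

*Proof.* Let $j=h-s+1$. Among the $s$ reliable machines with the smallest $v_i$, some $M_i$ receives none of the jobs $h,\dots,j+1$. Job $j$ would complete on it at a time $t'\ge C_j\ge t$. By (1), $\ell_i+p_j=A_i(t')\ge A_i(t)+e_0(t'-t)$. Thus $t'\le v_i+p_j/e_0$. ∎

#### 3.2.2. A bound for every $e_0$

For an integer $d\ge0$, define

$$f(d)=\max\left\{\frac{d+1}{2e_0},\ \frac{(d+1)(d+2)}{2(1+de_0)}\right\}.$$

The function $f$ is nondecreasing, and $(d+2)/2\le f(d)\le(d+2)/(2e_0)$.

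**Theorem 8.** *The ratio of SPT-ECT is at most $f(\lceil(m-1)/m_1\rceil)$, and hence at most $(m/m_1+3)/(2e_0)$.*

*Proof.* Split the job indices into residue classes modulo $m_1$, and fix one class. Let $d\le\lceil(m-1)/m_1\rceil$ be the number of its indices below $m$. Let $x_1\ge\dots\ge x_d$ be the corresponding lengths and $X$ their sum. Let $Z$ be the sum of $C_j$ over the indices $j\ge m$ of the class. By Claim 6, it suffices to show that the class costs at most $f(d)(X+Z)$.

Let $p$ and $t$ be the length and completion time of the first job of the class with index at least $m$. Then $X\ge dp$, and Fact 3 gives $Z\ge t+\max\{0,t-p/e_0\}$. Applying Fact 3 repeatedly, the class costs at most

$$dt+\frac1{e_0}\sum_{s=1}^d s\,x_s+Z\le dt+\frac{d+1}{2e_0}X+Z .$$

So $f(d)(X+Z)$ exceeds the cost by at least

$$\phi(t)=\Big(f(d)-\frac{d+1}{2e_0}\Big)dp+\big(f(d)-1\big)\big(t+\max\{0,t-p/e_0\}\big)-dt .$$

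We have $\phi(0)\ge0$ and

$$\phi(p/e_0)=\frac p{e_0}\Big(f(d)(1+de_0)-\frac{(d+1)(d+2)}2\Big)\ge0 .$$

The function $\phi$ is linear between these two points. Beyond them its slope is $2f(d)-2-d\ge0$. Hence $\phi(t)\ge0$ for all $t\ge0$. ∎

For $m_1=1$ we have $\sigma=f(m-1)$, so Theorems 5 and 8 meet.

**Corollary 9.** *If $m_1=1$ and $m\ge2$, the ratio of SPT-ECT is exactly*

$$\frac{m}{2e_0}\quad\text{for } e_0\le\tfrac12,\qquad\qquad\frac{m(m+1)}{2(1+(m-1)e_0)}\quad\text{for } e_0\ge\tfrac12 .$$

*No randomized online algorithm does better on sorted lists.*

#### 3.2.3. The exact ratio for $e_0\le 1/8$

With several reliable machines, Claim 6 alone does not give a tight bound. It allows every machine to waste almost one job's worth of capacity. We now use the fact that unused capacity on a reliable machine shortens the next job placed there.

**Theorem 10.** *If $m_1<m$ and $e_0\le1/8$, the ratio of SPT-ECT is exactly $W(m_2)/(e_0m_2)$, and no randomized online algorithm does better on sorted lists. This value is $1/e_0$ when $m_2\le m_1$, and $m/(2m_1e_0)$ when $m_1$ divides $m$.*

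*Proof.* By Theorem 5, only the upper bound remains. If $m_2<m_1$, add unreliable machines, so slow that SPT-ECT never uses them, until $m_2=m_1$. This does not increase the optimum, and it leaves $W(m_2)/m_2=1$. So assume $m_2\ge m_1$, and put

$$a=\frac{m_2}{m_1},\qquad\omega=\frac{W(m_2)}{m_2},\qquad\theta=\frac1{e_0}-1\ge7,$$

$$Q=\sum_{j\le m_2}p_j,\qquad R=G+\sum_{j>m_2}p_j .$$

Then $\mathrm{OPT}=Q+R$, and (2) gives $2\omega\ge a+1\ge2$. We must show that $\sum_jC_j\le\omega(Q+R)/e_0$.

We first bound the $m_2$ longest jobs. Suppose that real numbers $b_1\le\dots\le b_{m_1}$ satisfy $C_{m_2-s+1}\le b_s+p_{m_2-s+1}/e_0$ for every $s$. Apply Fact 3 repeatedly to the other jobs $j\le m_2$, and add up. The term $p_j/e_0$ occurs $\lceil j/m_1\rceil$ times, and $b_s$ occurs $\lceil(m_2-s+1)/m_1\rceil$ times. These multiplicities have averages $\omega$ and $a$, and in both cases larger terms occur no more often than smaller ones. Chebyshev's sum inequality gives

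$$\sum_{j\le m_2}C_j\le\frac{\omega Q}{e_0}+a\sum_{s=1}^{m_1}b_s . \tag{6}$$

For the shortest jobs, Claim 6 gives

$$\sum_{j>m}C_j\le G+\sum_{j>m}p_j . \tag{7}$$

There remain the $m_1$ indices $j$ with $m_2<j\le m$. Call such a job *late* if $C_j>4p_j+G/m_2$.

**Case 1.** No job is late.

Then $X=\sum_{m_2<j\le m}C_j$ is at most $G+4\sum_{m_2<j\le m}p_j$. By Facts 1 and 3, we may take $b_s=C_{m-s+1}$ in (6). Using (7),

$$\sum_jC_j-\frac{\omega Q}{e_0}\le(a+1)X+\sum_{j>m}C_j\le\omega\Big(2X+\sum_{j>m}C_j\Big)\le8\omega R\le\frac{\omega R}{e_0}.$$

**Case 2.** Some job is late.

Let $h$ be the largest index of a late job, and put

$$t=C_h,\qquad p=p_h,\qquad U=\sum_{m_2<j\le h}p_j,\qquad V=\sum_{j>h}p_j .$$

Thus $R=G+U+V$. By (7) and the choice of $h$,

$$\sum_{j>h}C_j\le4V+2G . \tag{8}$$

Let $\ell_i$ be the loads just before job $h$, which sum to $V$. Let $Y_i$ be the work done on $M_i$ by time $t$ in $S^*$, and put $d_i=\ell_i-Y_i$. By Fact 2, $d_i\ge-p$ for every machine.

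*Step 1: the work done by $S^*$ up to time $t$.* Write $y_j=y_j(t)$. From (5) and $y_j\ge0$ we get

$$y_j\ge z\,(1-g_j/t)\qquad\text{whenever } 0\le z\le\min\{p_j,t\}. \tag{9}$$

Let $x=p_{m_2+1}\ge p$. We claim that $x\le t$. Otherwise, apply (9) with $z=t$ for $j\le m_2$ and with $z=p_j$ for $j>h$. This gives $\sum_jy_j\ge m_2t+V-G$. Since $\sum_jy_j\le V+mp$ and $m\le2m_2$, we get $t\le2p+G/m_2$. This is impossible, because $h$ is late.

Now apply (9) with $z=x$ for $j\le m_2$ and with $z=p_j\le x$ for $j>m_2$. As $t>G/m_2$ and $t>4p$, we have

$$x(m_2-G/t)\ge p(m_2-G/t)\ge m_2p-G/4.$$

Consequently,

$$\sum_{j\le h}y_j\ge m_2p+U-\frac G4,\qquad\sum_jy_j\ge m_2p+U+V-\frac G4 . \tag{10}$$

*Step 2: the numbers $d_i$.* We have $\sum_id_i=V-\sum_jy_j$, and each unreliable machine contributes at least $-p$ to this sum. So (10) yields

$$U+\sum_{i\le m_1}d_i\le G/4 . \tag{11}$$

Let $E$ be the set of the $h-m_2$ reliable machines with the smallest $d_i$. We claim that

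$$U+\sum_{i\in E}d_i\le G/4+\min\{U,V\}. \tag{12}$$

Averaging in (11) gives $\sum_{i\in E}d_i\le G/4$, which is the bound with $U$ on the right.

For the other bound, take a set of exactly $h$ machines that contains all machines used by the jobs $1,\dots,h$ in $S^*$. By (10), the sum of $d_i$ over this set is at most $V-m_2p-U+G/4$. Delete $m_2$ of its machines, including all the unreliable ones. This raises the sum by at most $m_2p$ and leaves $h-m_2$ reliable machines. Hence $\sum_{i\in E}d_i\le V-U+G/4$, and (12) follows.

*Step 3: the numbers $v_i$ of Claim 7.* For a reliable machine $M_i$, let $t_i\le t$ satisfy $A_i(t_i)=Y_i$, and put $\beta_i=t_i-Y_i\ge0$. The function $\tau\mapsto\tau-A_i(\tau)$ is nondecreasing. So $\beta_i$ is at most the delay of the last job on $M_i$ in $S^*$, and it is 0 if there is no such job. Therefore $\sum_{i\le m_1}\beta_i\le G$.

By (1), $A_i(t)\ge Y_i+e_0(t-t_i)$. Substituting this in the definition of $v_i$ gives $v_i\le\beta_i+\ell_i+\theta d_i$. For every set $F$ of reliable machines it follows that

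$$\frac U{e_0}+\sum_{i\in F}v_i\le R+\theta\Big(U+\sum_{i\in F}d_i\Big). \tag{13}$$

*Step 4: adding up.* Claim 7, (13) and (12) give

$$\sum_{m_2<j\le h}C_j\le\frac U{e_0}+\sum_{i\in E}v_i\le R+\frac{\theta G}4+\theta\min\{U,V\}. \tag{14}$$

Apply Claim 7 again, with the same $t$, just before job $m_2$ is assigned. The jobs assigned in between have total length $U$, so they raise $\sum_iv_i$ by at most $U/e_0$. By (13) and (11), we obtain numbers $b_s$ for (6) whose sum is at most $R+\theta G/4$. Together with (8) and (14), this gives

$$\begin{aligned}\sum_jC_j-\frac{\omega Q}{e_0}&\le(a+1)\Big(R+\frac{\theta G}4\Big)+\theta\min\{U,V\}+4V+2G\\&\le\omega\Big(2R+\frac{\theta G}2+\theta\min\{U,V\}+4V+2G\Big).\end{aligned}$$

Since $\theta\min\{U,V\}\le(\theta-1)U+V$, the last bracket is at most

$$(4+\theta/2)G+(\theta+1)U+7V\le(\theta+1)R=R/e_0 .$$

This completes the proof. ∎

### 3.3. An Example with All Machines Reliable

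For $m_1=m$ the construction of Section 2.1 is unavailable. Nevertheless, the upper bound $1/e_0$ of [2, Theorem 14] is asymptotically tight. In the following instance, SPT-ECT keeps spending the fast periods on short jobs, although each of these periods could serve one much longer job.

**Theorem 11.** *Fix $0<e_0<1$ and let $m_1=m$. There are instances with $m$ jobs, in which the sharing ratio of each machine changes at most once, on which SPT-ECT has ratio at least $1/e_0-O(1/\log m)$. Here ties go to the machine of smallest index, and the hidden constant depends on $e_0$.*

*Proof.* Put $\lambda=1/e_0$, $\mu=1/(1-e_0)$ and $\pi(j)=\lceil\mu j\rceil$. The jobs have lengths $p_j=1/j$ for $1\le j\le m$. Define $c_j=0$ for $j>m$, and $c_j=1/j+c_{\pi(j)}$ for $j\le m$. Then $c_1>\dots>c_m>0$.

We have $1+\lambda/\mu=\lambda$ and $\pi(j)+\lambda\le\mu(j+\lambda)$. Downward induction on $j$ therefore gives

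$$\frac\lambda{j+\lambda}-\frac\lambda m\le c_j<\frac\lambda j . \tag{15}$$

The map $\pi$ is strictly increasing and $\pi(j)>j$. So the jobs split into chains $h,\pi(h),\pi(\pi(h)),\dots$, whose *heads* $h$ are the indices outside the image of $\pi$. Among the first $x$ indices there are $x-\lfloor x/\mu\rfloor=\lceil e_0x\rceil$ heads. Hence there are $\lceil e_0m\rceil$ chains, and the $i$-th smallest head satisfies $h_i\le\lambda i$.

For the chain with head $h$, create a machine with ratio 1 until time $c_h$ and ratio $e_0$ afterwards. Number these machines in decreasing order of the largest job index in their chains. The remaining machines have ratio $e_0$ throughout.

We show that SPT-ECT puts each job $j$ on the machine of its chain, where it completes at time $c_j$. Assume this for all jobs assigned before $j$, and consider the alternatives.

- On a machine without a chain, or one whose chain is already fully assigned, job $j$ needs time $\lambda/j>c_j$.
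- Any other chain machine has a next job $j'<j$. It is free only from time $c_{\pi(j')}\ge c_{\pi(j)}$, so $j$ would complete there no earlier than $c_j$. A tie requires both machines to be empty, and then the numbering selects the machine of $j$.

By (15), the cost of SPT-ECT is $\sum_jc_j\ge\lambda\ln m-O(1)$.

For comparison, put job $i\le\lceil e_0m\rceil$ alone on the machine with head $h_i$. By (15), $c_{h_i}\ge1/(i+1)-\lambda/m$. So job $i$ completes by time

$$\frac1i+\frac{\lambda}{i(i+1)}+\frac{\lambda^2}m .$$

Put each remaining job $i$ alone on a machine without a chain, where it completes at time $\lambda/i\le\lambda^2/m$. The total cost is at most $\ln m+O(1)$, which proves the theorem. ∎

## 4. Conclusions

We have shown that, once one machine is unreliable, advance knowledge of the routine jobs gives an online algorithm little advantage over the greedy rules in the worst case. For makespan, we determined the best ratio exactly when $m_1<m$ divides $m-1$, and up to an additive 3 when $m>2m_1$. For total completion time on sorted lists with $m_1<m$, we determined it exactly when $m_1=1$ or $e_0\le1/8$. All the exact values are attained by the rules of [2].

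Some cases remain open. For makespan with $m_1+2\le m\le2m_1$, we only know that the best ratio lies between $1+1/e_0$ and $1+(m-1)/(m_1e_0)$. For total completion time with $2\le m_1<m$ and $e_0>1/8$, we do not know whether SPT-ECT attains $\sigma$. Our lower bounds against general online algorithms need an unreliable machine and use several routine jobs on it. It would be interesting to find the best ratios when all machines are reliable, or when each machine has only one routine job.
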